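\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}_k}
\newcommand{\J}{\mathscr{J}}
\newcommand{\fm}{\underline{f}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[The price of not knowing the objective]{Global Optimization by Optimal Stabilization: The Price of Not Knowing the Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal trajectories for the running cost $\frac12|\dot y|^2+f(y)$ approach the global minimizers of a non-convex function $f$, but they are computed from knowledge of $f$ on the whole space. We determine how close to optimal a trajectory can be when it discovers $f$ only along its own path. For objectives of H\"older smoothness $k$ in dimension $n\ge2$, and effective horizon $H$, the least possible worst-case excess over the value function has order $H^{(2n-2-k)/(2n-2+k)}$ if $k<2n-2$, order $\log H/\log\log H$ if $k=2n-2$, and order $\log\log H$ if $k>2n-2$. One deterministic, derivative-free controller attains these rates for all horizons and discounts, without solving a Hamilton--Jacobi--Bellman equation. The lower bounds hold for all randomized controllers with local information. The main tool is a travelling salesman theorem for the near-minimizers of an unknown smooth function.
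\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be a non-convex function whose global minimum $\fm$ we wish to find. Huang, Kalise and Kouhkouh \cite{HKK1}, building on Bardi and Kouhkouh \cite{BK}, approach this task through the optimal stabilization problem
\begin{equation}\label{OCP}
u_\lambda(x,t):=\inf_{y(0)=x}\J(y),\qquad
\J(y):=\int_0^t\Big(\frac12|\dot y(s)|^2+f(y(s))\Big)e^{-\lambda s}\dd s .
\end{equation}
Trajectories are locally absolutely continuous, and the control is the velocity. The problem comes in three versions:
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}., leftmargin=5em]
\item finite horizon with discount, $t<\infty$ and $\lambda>0$;
\item infinite horizon with discount, $t=\infty$ and $\lambda>0$;
\item finite horizon without discount, $t<\infty$ and $\lambda=0$.
\end{enumerate}
In each of them we define the effective horizon, the gap and the quasi-minimizers by
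\[
H:=\int_0^te^{-\lambda s}\dd s,\qquad g:=f-\fm,\qquad K_\delta:=\{g\le\delta\},
\]
and we write $\M:=K_0$. A trajectory is \emph{$\varepsilon$-optimal} if $\J(y)\le u_\lambda(x,t)+\varepsilon$. By \cite[Section~3]{HKK1}, such a trajectory spends a discounted fraction $O((1+\varepsilon)/(H\delta))$ of its time outside $K_\delta$. Any way of producing $\varepsilon$-optimal trajectories with $\varepsilon\ll H$ is thus a method of global optimization.

The optimal feedback, however, comes from a Hamilton--Jacobi--Bellman (HJB) equation whose right-hand side is $f$ on the whole space. That information already determines the minimizers. An optimization dynamics normally learns about $f$ only at the places it visits. We ask which values of $\varepsilon$ remain attainable under this restriction.

Fix $n\ge2$ and a real number $k>0$. Put $d:=\lceil k\rceil-1$ and $\Omega:=[0,1]^n$, and let $x\in\Omega$.

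\medskip
\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $f\in C^d(\R^n)$. Its partial derivatives of orders $0,\dots,d$ are bounded by $1$ in absolute value, and those of order $d$ are $(k-d)$-H\"older with constant $1$.
\item\label{A2} Some global minimizer lies in $\Omega$.
\item\label{A3} $\gamma(\eta):=\inf\{g(z):\dist(z,\M)>\eta\}$ is positive for every $\eta>0$.
\end{enumerate}
The class of functions satisfying \ref{A1} and \ref{A2} is denoted by $\F$. We use \ref{A3} only where it is mentioned. Nothing is assumed about the number or the shape of the wells of $f$. The letters $c,C$ stand for positive constants depending only on $n$ and $k$.

\begin{definition}\label{def:local}
A \emph{local strategy} assigns to each $f\in\F$ a trajectory $y^f:[0,\infty)\to\R^n$ starting at $x$, subject to the following rule: if $\tilde f=f$ on an open set containing $y^f([0,s])$, then $y^{\tilde f}=y^f$ on $[0,s]$. A \emph{randomized} local strategy is a family of local strategies indexed by a random seed, with each $y^f(s)$ measurable in the seed.
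\end{definition}

Such a strategy may use derivatives of every available order, unlimited memory and unlimited computation. Gradient flows, inertial dynamics and extremum seeking schemes are of this kind whenever they are well posed.

\subsection{Contribution}
The best $\varepsilon$ that local information can guarantee is
\[
\varepsilon_k(\lambda,t):=\inf\ \sup_{f\in\F}\ \big(\E\,\J(y^f)-u_\lambda(x,t)\big).
\]
The infimum runs over randomized local strategies, which may depend on $\lambda$ and $t$. Our main result determines this quantity up to constants.

\begin{theorem}\label{thm:main}
There is $H_0=H_0(n,k)$ such that, in all three cases and whenever $H\ge H_0$,
\[
c\,\rho(H)\le\varepsilon_k(\lambda,t)\le C\rho(H),\qquad
\rho(H):=\begin{cases}
H^{\frac{2n-2-k}{2n-2+k}} & \text{if } k<2n-2,\\[1mm]
\log H/\log\log H & \text{if } k=2n-2,\\[1mm]
\log\log H & \text{if } k>2n-2.
\end{cases}
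\]
The upper bound is attained by one deterministic strategy that does not depend on $\lambda$ or $t$. It has speed at most $1$, and on each bounded time interval it uses only finitely many values of $f$. The lower bound already holds for the $C^\infty$ members of $\F$ satisfying \ref{A3}.
\end{theorem}

For smooth objectives, then, full knowledge of $f$ and the exact solution of the HJB equation together save only $O(\log\log H)$. The same strategy has the following dynamical properties, in which
\[
\beta:=\frac12+\frac{n-1}{k}.
\]

\begin{theorem}\label{thm:dyn}
Let $f\in\F$, and let $y$ be the trajectory of the strategy in Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item In all three cases, for $H\ge H_0$ and $\delta>0$,
\[
\frac1H\int_0^t\mathbf 1_{\{y(s)\notin K_\delta\}}\,e^{-\lambda s}\dd s\le\frac{C\rho(H)}{H\delta}.
\]
\item Given $\delta\in(0,1]$, the strategy can be truncated so that it rests forever at a point of $K_\delta$, after a time at most $C\delta^{-\beta}$ and at most $C\delta^{-n/k}$ evaluations. If \ref{A3} holds and $\delta<\gamma(\eta)$, that point is within $\eta$ of $\M$.
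\item If $\M\cap\Omega=\{z_*\}$, then $y(s)\to z_*$. If moreover $k>2n-2$ and $g(z)\ge a|z-z_*|^q$ on $\Omega$ for some $a,q>0$, then $y$ is $\varepsilon$-optimal for an $\varepsilon$ independent of $\lambda$ and $t$.
\end{enumerate}
On the other hand, no deterministic local strategy satisfies $\dist(y^f(s),\M)\to0$ for every $f\in\F\cap C^\infty$ with \ref{A3}.
\end{theorem}

Thus practical convergence in the sense of \cite{HKK1} survives the loss of global information, while exact convergence in general does not.

The threshold has a simple explanation. To detect wells of depth $\delta$, one must search at resolution $r=\delta^{1/k}$, along a path of length $r^{1-n}$. At the natural speed $\sqrt\delta$ this takes time $\delta^{-\beta}$ and costs $\delta^{1-\beta}$, and $\beta=1$ exactly when $k=2n-2$.

This count ignores the geometry of the region to be searched, which may consist of curved valleys and of wells separated by barriers at all scales. A chord of length $r$ between two points of a valley can climb to height $r^2$, far above $r^k$ when $k>2$. Theorem~\ref{thm:tour} overcomes this difficulty. It implies that, for $k\ge2n-2$, each finite set $X\subset\Omega$ lies on one closed curve along which $\int\sqrt g\,|\mathrm dz|\le C$ for \emph{every} $f\in\F$ with $X\subset\M$. The exact critical rate needs a second idea, which is to charge wasted time to the volume that the search discards.

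The results concern information and control cost. The controller knows $k$ and the bound in \ref{A1}, its internal computations are not charged, and the constants depend on the dimension.

\subsection{Related literature}
The convergence results of \cite{BK,HKK1}, and the exponential rates obtained in \cite{HKK2} under further structural conditions, concern optimal or quasi-optimal trajectories for a known $f$. Global extremum seeking \cite{TNMA} uses local measurements, but it imposes conditions on the landscape and does not compare with the value of \eqref{OCP}.

When one may jump freely between query points, it is classical that $\delta^{-n/k}$ evaluations are necessary and sufficient for accuracy $\delta$ \cite{NY}; see \cite{Si} for noiseless regret bounds. We borrow from that theory the device of hiding a small well. Koren, Livni and Mansour \cite{KLM} study bandits that pay for movement in a \emph{known} metric. In that setting Chen and Al Kontar \cite{CK} alternate between choosing a batch of points, touring it and eliminating poor regions. Our controller has the same outer loop. Schedules with $\log\log T$ rounds, and lower bounds based on scarce switches, are also familiar from bandit theory \cite{CDS,PRCS}. The new feature of \eqref{OCP} is that the traveller pays $f$ along the entire path, so the cost of movement is itself determined by the unknown function.

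We follow Yomdin \cite{Y,YC} in replacing a smooth function by Taylor polynomials and then applying uniform semialgebraic bounds. The regularity $C^{2n-3,1}$, which is our $k=2n-2$, also occurs in weak KAM theory. Under it, Fathi, Figalli and Rifford \cite[Theorem~1.2]{FFR} show that the stationary part of the Mather quotient has zero one-dimensional Hausdorff measure; see also \cite{So}. Their proof uses a countable decomposition with constants that depend on the function. We need a single connected tour, with a uniform constant, that can be built without knowing the function.

\textbf{Section~\ref{sec:prelim}} reduces the three cases to one and constructs the tours. \textbf{Section~\ref{sec:reach}} defines the controller and bounds its cost. \textbf{Section~\ref{sec:instab}} proves the lower bounds, and \textbf{Section~\ref{sec:concl}} assembles the main theorems. Three standard facts are proved in \textbf{Appendix~\ref{app}}.

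\section{Preliminaries}\label{sec:prelim}

\subsection{Useful estimates}
By the \emph{cost} of a trajectory on a time interval we mean the undiscounted integral of $\frac12|\dot y|^2+g(y)$ over it. The cost on $[0,T]$ is denoted by $G(T)$. Note that $0\le g\le2$.

\begin{lemma}\label{lem:reduction}
Let $f\in\F$. The following hold in all three cases.
\begin{enumerate}[label=(\roman*)]
\item $0\le u_\lambda(x,t)-H\fm\le3\sqrt n$.
\item $\J(y)-H\fm\ge e^{-1}G(H)$.
\item If $G\le\psi$ on $[0,\infty)$ with $\psi$ concave, then $\J(y)-H\fm\le\psi(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\J(y)-H\fm$ is the discounted integral of $\frac12|\dot y|^2+g(y)\ge0$. For the upper bound in (i), go straight to a minimizer in $\Omega$ at unit speed and stay there. For (ii), use $H\le t$ and $\lambda H\le1$. For (iii), take a random time $\zeta$ with $\mathbb P(\zeta>s)=e^{-\lambda s}\mathbf 1_{\{s<t\}}$. Then $\E\zeta=H$ and $\E\,G(\zeta)=\J(y)-H\fm$, and Jensen's inequality applies.
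\end{proof}

\subsection{Polynomial hulls}
Let $\mathcal P$ be the space of polynomials of degree at most $d$, and let $m:=\dim\mathcal P$. All cubes are closed, and $r_Q$ is the side of $Q$. By Taylor's formula there is $C_0=C_0(n,k)$ such that, for each $f\in\F$ and each cube $Q\subset\Omega$, some $P_Q\in\mathcal P$ satisfies
\begin{equation}\label{taylor}
|f-P_Q|\le C_0r_Q^k\quad\text{on }Q.
\end{equation}

\begin{lemma}\label{lem:standard}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is an integer $N=N(n,k)\ge2$ with the following property. If a cube $Q$ is cut into $N^n$ equal cubes and a compact set $Z\subset Q$ meets each of them, then $\max_Q|P|\le2\max_Z|P|$ for all $P\in\mathcal P$.
\item Each nonempty compact set $Z$ contains a set $Y$ of at most $m$ points, called \emph{nodes}, with polynomials $L_\xi\in\mathcal P$ $(\xi\in Y)$ such that, on $Z$,
\[
|L_\xi|\le1\qquad\text{and}\qquad P=\sum_{\xi\in Y}P(\xi)L_\xi\quad\text{for all }P\in\mathcal P.
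\]
\item Let $W\subset\R^{n'}\times\Omega$ be semialgebraic, with compact fibres $W_w\subset\Omega$. There is a number $b$ such that each fibre has at most $b$ connected components, and any two points of one component are joined within it by a path of length at most $b$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. We now fix $N$. The \emph{cubes of level $i$} are those of the regular subdivision of $\Omega$ with side $N^{-i}$. Each has $N^n$ \emph{children} of level $i+1$. Two cubes of this grid are either nested or have disjoint interiors.

The next lemma enlarges an arbitrary set into one of bounded complexity, on which $g$ is not much larger.

\begin{lemma}\label{lem:hull}
There is $b=b(n,k)$ with the following property. For each grid cube $Q$ and each nonempty compact $Z\subset Q$, there is a set $A=A(Z,Q)$, independent of $f$, such that $Z\subset A\subset Q$ and:
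\begin{enumerate}[label=(\roman*)]
\item $g\le C(r_Q^k+\max_Zg)$ on $A$, for every $f\in\F$;
\item $A=Q$ if $Z$ meets every child of $Q$;
\item $A$ has at most $b$ components, and any two points of one component are joined in $A$ by a path of length at most $b\,r_Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a set of nodes for $Z$, and define the compact set
\[
A:=\big\{z\in Q:\ |P(z)|\le2m\max_Y|P|\ \text{ for all }P\in\mathcal P\big\}.
\]
Lemma~\ref{lem:standard}(ii) gives $\max_Z|P|\le m\max_Y|P|$. Hence $Z\subset A$, and (ii) follows from Lemma~\ref{lem:standard}(i). Taking $P=P_Q-\fm$ and using \eqref{taylor}, we obtain on $A$
\[
g\le C_0r_Q^k+2m\big(C_0r_Q^k+\max_Zg\big),
\]
which is (i). For (iii), rescale $Q$ to $\Omega$ and list $Y$ as a point of $\Omega^m$, with repetitions if needed. By the Tarski--Seidenberg theorem, the sets $A$ are the fibres of one semialgebraic subset of $\Omega^m\times\Omega$. So Lemma~\ref{lem:standard}(iii) applies.
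\end{proof}

\subsection{Trajectories through a finite set}
Summing the volumes of all grid cubes that meet a set $X$ could lose a factor equal to the number of levels. Part (i) below avoids this loss, which matters at $k=2n-2$.

\begin{theorem}\label{thm:tour}
Let $\ell\ge1$, and let $X\subset\Omega$ be a nonempty set with at most $3^nm+1$ points in each cube of level $\ell$. Put $\Delta:=\diam X+N^{-\ell}$. There exist a closed trajectory through all points of $X$, and a family $\mathcal O$ of cubes of level at most $\ell$ meeting $X$, both independent of $f$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{Q\in\mathcal O}r_Q^n\le C\Delta^n$;
\item the trajectory has speed at most $1$, stays within $C\Delta$ of $X$, and lasts at most $CN^{k\beta\ell}$;
\item for every $f\in\F$, its cost is at most
\[
C\Delta+C\sum_{Q\in\mathcal O}r_Q^{\,n-k\beta}\Big(r_Q^k+\max_{X\cap Q}g\Big).
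\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i_0\in\{0,\dots,\ell\}$ be the largest index for which $D:=N^{-i_0}$ is at least the diameter of $X$ in the maximum norm. Then $D\le N\Delta$. We consider only cubes of levels $i_0,\dots,\ell$.

Call a cube \emph{occupied} if it meets $X$. There are at most $3^n$ occupied cubes of level $i_0$, the \emph{top cubes}, and they contain all the others. An occupied cube is \emph{full} if its level is less than $\ell$ and all its children are occupied. Otherwise it is \emph{sparse}. Let $\mathcal O$ consist of the sparse cubes and of the full cubes that have a sparse child. For occupied $Q$, write $A_Q:=A(X\cap Q,Q)$.

\textit{Step 1. (The volume bound)}
To each sparse cube of level less than $\ell$, attach one of its unoccupied children. To each sparse cube of level $\ell$, attach the cube itself. Different sparse cubes receive different cubes. A cube that strictly contains an attached cube is occupied and has level less than $\ell$, so it is not itself attached. The attached cubes therefore have disjoint interiors, and
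\[
\sum_{Q\text{ sparse}}r_Q^n\le N^n3^nD^n.
\]
The full cubes in $\mathcal O$ contribute at most $N^n$ times this sum. This proves (i).

\textit{Step 2. (The graph)}
We use finite graphs whose vertices are points and whose edges are rectifiable paths. By induction from level $\ell$ to level $i_0$, we build in each occupied cube $Q$ a graph $\Gamma_Q$ with three properties:
\begin{itemize}
\item every point of $X\cap Q$ is a vertex;
\item there are at most $b$ components, each containing a point of $X\cap Q$;
\item if $Q$ is full, then $\Gamma_Q$ is connected and the corners of $Q$ are vertices.
\end{itemize}

Let $Q$ be sparse. Start with the union of the graphs of its occupied children or, at level $\ell$, with the edgeless graph on $X\cap Q$. This graph has at most $C$ components. Choose a point of $X\cap Q$ in each. Whenever two chosen points lie in the same component of $A_Q$, join them by the path of Lemma~\ref{lem:hull}(iii). At most $b$ components remain.

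Let $Q$ be full, so that $A_Q=Q$. Start with the union of the graphs of its children. For each sparse child $Q'$, take the corners of $Q'$ and one vertex from each component of $\Gamma_{Q'}$, and join these points pairwise by segments. Now, for every child $Q'$, full or sparse, the graph $\Gamma_{Q'}$ and the corners of $Q'$ lie in a single component. Children with a common face have a common corner, so the whole graph is connected. Its vertices include the corners of $Q$.

In both situations we assign the new edges to $Q$. Only cubes of $\mathcal O$ receive edges. Each receives at most $C$ of them, and they lie in $A_Q$ and have length at most $Cr_Q$. Finally, we connect the components of the graphs of the top cubes by at most $3^nb$ segments between points of $X$.

\textit{Step 3. (The trajectory)}
A finite connected graph has a closed walk that uses each edge twice. Follow it at speed $r_Q^{k/2}$ on the edges assigned to $Q$, and at speed $1$ on the final segments. The walk stays within $\sqrt n\,D$ of $X$. The final segments take time and cost at most $C\Delta$.

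An edge assigned to $Q$ takes time at most $Cr_Q^{1-k/2}=Cr_Q^{\,n-k\beta}$. Along it, Lemma~\ref{lem:hull}(i) gives $\frac12|\dot y|^2+g\le C(r_Q^k+\max_{X\cap Q}g)$. Summing proves (iii). The bound on the duration follows from (i), since $r_Q\ge N^{-\ell}$ and $\Delta\le C$.
\end{proof}

\section{Reachability of the set of global minimizers}\label{sec:reach}

\subsection{The controller}
Fix integers $0=\ell_0<\ell_1<\cdots$, and set
\[
r_j:=N^{-\ell_j},\qquad \delta_j:=r_j^k,\qquad C_1:=(m+1)(1+C_0).
\]
The controller maintains a compact set $S_j$ of candidates and a position $z_j\in S_j$. Initially $S_0:=\Omega$ and $z_0:=x$. Phase $j\ge1$ has four steps, in which all choices are made by fixed rules.
\begin{enumerate}
\item \emph{Design.} For each cube $Q$ of level $\ell_j$ meeting $S_{j-1}$, choose nodes $Y_Q$ and polynomials $L_{Q,\xi}$ for $S_{j-1}\cap Q$. Put $X_j:=\{z_{j-1}\}\cup\bigcup_QY_Q\subset S_{j-1}$.
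\item \emph{Tour.} Starting and ending at $z_{j-1}$, follow the trajectory of Theorem~\ref{thm:tour} for $X_j$ and $\ell_j$. Record the values of $f$ at the nodes.
\item \emph{Elimination.} Put $\pi_Q:=\sum_{\xi\in Y_Q}f(\xi)L_{Q,\xi}$ and $v_j:=\min_Q\min_{S_{j-1}\cap Q}\pi_Q$. Keep
\[
S_j:=\bigcup_Q\big\{z\in S_{j-1}\cap Q:\ \pi_Q(z)\le v_j+2C_1\delta_j\big\}.
\]
\item \emph{Rest.} Move straight to a point $z_j\in S_j$ at unit speed. Wait there for a time $\delta_j^{-\beta}$.
\end{enumerate}
Theorem~\ref{thm:tour} applies because a cube meets at most $3^n$ cubes of its own level. The motion depends on $f$ only through its values at points already visited, so the strategy is local.

\begin{lemma}\label{lem:elim}
For all $j\ge0$ we have $\M\cap\Omega\subset S_j\subset K_{4C_1\delta_j}$. This remains true if, for each $i$, the values recorded in phase $i$ have errors of size at most $\delta_i$.
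\end{lemma}

\begin{proof}
The case $j=0$ is clear. Assume the claim for $j-1$, and let $\hat f(\xi)$ be the recorded values. On $S_{j-1}\cap Q$ we have $\pi_Q-P_Q=\sum_\xi(\hat f(\xi)-P_Q(\xi))L_{Q,\xi}$. Hence $|\pi_Q-f|\le C_1\delta_j$ there, by \eqref{taylor}. Since $S_{j-1}$ contains a global minimizer, $|v_j-\fm|\le C_1\delta_j$.

At a point of $\M\cap Q$ we get $\pi_Q\le\fm+C_1\delta_j\le v_j+2C_1\delta_j$, so the point is kept. At any point that is kept, $f\le v_j+3C_1\delta_j\le\fm+4C_1\delta_j$.
\end{proof}

Phase $j$ lasts between $\delta_j^{-\beta}$ and $C\delta_j^{-\beta}$. The trajectory is therefore defined for all times, and if a time $T\ge1$ falls in phase $J$, then
\begin{equation}\label{time}
\delta_{J-1}^{-\beta}\le T.
\end{equation}
Let $G_j$ be the cost of phase $j$, and let $\mathcal O_j$ be the family of cubes of its tour. Write $\Delta_j:=\diam S_{j-1}+r_j\le C$ and $g_Q:=\max_{X_j\cap Q}g$. Theorem~\ref{thm:tour} and Lemma~\ref{lem:elim} give
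\begin{equation}\label{phase}
G_j\le C\big(\Delta_j+\delta_j^{1-\beta}\big)+C\sum_{Q\in\mathcal O_j}r_Q^{\,n-k\beta}\big(r_Q^k+g_Q\big).
\end{equation}
Since $g_Q\le C\delta_{j-1}$ and $\delta_j\le r_Q^k\le1$, the volume bound yields
\begin{equation}\label{phase2}
G_j\le C\big(\Delta_j+\delta_j^{1-\beta}\big)+C\Delta_j^n\big(\max\{1,\delta_j^{1-\beta}\}+\delta_{j-1}\delta_j^{-\beta}\big).
\end{equation}

Put $T_0:=e^{e^2}$. The function $\rho$ is increasing and concave on $[T_0,\infty)$.

\begin{theorem}\label{thm:upper}
The levels $\ell_j$ can be chosen, depending only on $n$ and $k$, so that $G(T)\le C\rho(T)$ for all $f\in\F$ and $T\ge T_0$.
\end{theorem}

We prove this in the next three subsections. In each, $J$ is a phase containing the time $T$.

\subsection{The subcritical problem}
Let $k<2n-2$, so that $\beta>1$. Take $\ell_j:=j$. Then \eqref{phase2} gives $G_j\le C\delta_j^{1-\beta}$. Summing this geometric series and using \eqref{time},
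\[
G(T)\le C\delta_{J-1}^{1-\beta}\le CT^{(\beta-1)/\beta}=C\rho(T).
\]

\subsection{The supercritical problem}
Let $k>2n-2$, so that $\beta<1$. Take $\ell_j:=\lfloor\ell_{j-1}/\beta\rfloor+1$. Then $\delta_{j-1}\delta_j^{-\beta}\le N^k$, and \eqref{phase2} gives
\begin{equation}\label{super}
G_j\le C\big(\Delta_j+\delta_j^{1-\beta}\big)\le C.
\end{equation}
We have $\ell_j\ge\beta^{1-j}$ for $j\ge1$, while $\ell_{J-1}\le C\log T$ by \eqref{time}. Hence $G(T)\le CJ\le C\log\log T$.

\subsection{The critical problem}
Let $k=2n-2$, so that $\beta=1$. Take
\[
\ell_j:=\ell_{j-1}+h_j,\qquad h_j:=1+\Big\lfloor\frac{\log_Nj}{2k}\Big\rfloor .
\]
Then $\ell_j\ge c\log(j!)$, so \eqref{time} gives $J\le C\log T/\log\log T$. It remains to show that $G(T)\le CJ$. We have $\delta_{j-1}/\delta_j\le C\sqrt j$, so \eqref{phase2} only gives $G_j\le C\sqrt j$. We show that expensive phases are rare.

Call a cube of level $\ell_j$ \emph{bad in phase $j$} if it meets $X_j$ and has a child disjoint from $S_j$. Let $\nu_j$ be the number of such cubes.

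\textit{Step 1. (Bad cubes have bounded total volume)}
For each bad cube of phase $j$, select a child disjoint from $S_j$. Children selected in the same phase have disjoint interiors. Let $Q'$ be selected in phase $j$, and let $Q$ be bad in a later phase. Then $Q$ meets $S_j$, so $Q\not\subset Q'$. Its level is at least $\ell_j+1$, the level of $Q'$. Hence $Q$ and $Q'$ have disjoint interiors. It follows that all selected children have disjoint interiors, and
\begin{equation}\label{holes}
\sum_{j\ge1}\nu_jr_j^n\le N^n.
\end{equation}

\textit{Step 2. (Only bad cubes are expensive)}
Suppose that a cube of level $\ell_j$ meets $X_j$ and is not bad. Then $S_j$ meets all its children. Lemma~\ref{lem:hull}(i),(ii) and Lemma~\ref{lem:elim} give $g\le C\delta_j$ on the whole cube.

Consequently $g_Q\le Cr_Q^k$ for every $Q\in\mathcal O_j$ that contains no bad cube of phase $j$. The same bound holds if $Q$ has level at most $\ell_{j-1}$, because $g_Q\le C\delta_{j-1}$. By Theorem~\ref{thm:tour}(i), these two kinds of cubes contribute at most $C$ to \eqref{phase}.

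Each remaining cube contains a bad cube and has one of the $h_j$ levels $\ell_{j-1}+1,\dots,\ell_j$. There are at most $h_j\nu_j$ of them. Since $k\ge n$, each satisfies
\[
r_Q^{\,n-k}\big(r_Q^k+g_Q\big)\le Cr_j^{\,n-k}\delta_{j-1}\le C\sqrt j\,r_j^n.
\]
Therefore $G_j\le C+Ch_j\sqrt j\,\nu_jr_j^n$. Summing and using \eqref{holes},
\[
G(T)\le CJ+Ch_J\sqrt J\le CJ.
\]
This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Instability of the set of global minimizers}\label{sec:instab}

An optimal trajectory that reaches $\M$ stays there. We now show that a good local strategy must sometimes leave $\M$ again and again, because it cannot exclude a slightly deeper well elsewhere.

\begin{theorem}\label{thm:lower}
For every randomized local strategy and every $T\ge T_0$, the supremum of $\E\,G(T)$ over all $f\in\F\cap C^\infty$ satisfying \ref{A3} is at least $c\rho(T)-2$.
\end{theorem}

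\subsection{The test functions}
Let $\Omega_1:=[0,\frac13]^n$ and $\Omega_2:=[\frac23,1]^n$. Fix a smooth $\chi:\R^n\to[0,1]$ that vanishes exactly on $\Omega_1\cup\Omega_2$ and equals $1$ at distance at least $\frac19$ from this set. Fix also a smooth $\phi\ge0$ with maximum $1$ and compact support in $(0,1)^n$.

For an integer $p\ge1$, cut $\Omega_i$ into a family $\mathcal B_{i,p}$ of $p^n$ equal cubes. For $B=z_B+[0,\frac1{3p}]^n$ in this family, put
\[
f_0:=a\chi,\qquad f_B(z):=f_0(z)-ap^{-k}\phi\big(3p(z-z_B)\big).
\]
For small $a=a(n,k)>0$, all these functions belong to $\F$. They equal $a$ outside a compact set, so they satisfy \ref{A3}. The minimizers of $f_B$ lie in $B$, and its gap is at least $ap^{-k}$ outside $B$.

Write $y:=y^{f_0}$, and let $\sigma_B$ be the first time at which $y$ meets $B$. Since $f_B=f_0$ on the open set $\R^n\setminus B$, Definition~\ref{def:local} gives
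\begin{equation}\label{coupling}
y^{f_B}=y\quad\text{on }[0,\sigma_B).
\end{equation}
A curve of length $L$ can be cut into at most $1+3pL$ pieces of length at most $1/(3p)$. It therefore meets at most $3^n(1+3pL)$ cubes of $\mathcal B_{i,p}$. Thus there are an integer $p_0\ge1$ and $c_1>0$ such that, for $p\ge p_0$,
\begin{equation}\label{count}
\text{a curve of length at most }c_1p^{n-1}\text{ meets fewer than half the cubes of }\mathcal B_{i,p}.
\end{equation}

\subsection{Forced crossings}
Let $R$ be the larger of $2$ and the supremum in Theorem~\ref{thm:lower}. We may assume that it is finite. Put
\[
s_p:=\frac{c_1^2\,p^{2n-2}}{8R},\qquad t_p:=\frac{8R\,p^k}{a}.
\]

\begin{lemma}\label{lem:cross}
Let $p\ge p_0$ and $t_p\le T$. With probability at least $\frac14$, the trajectory $y$ visits both $\Omega_1$ and $\Omega_2$ during $(s_p,t_p]$. In particular $s_p<t_p$.
\end{lemma}

\begin{proof}
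By \eqref{coupling}, the cost bound for $f_B$ implies $ap^{-k}\,\E\min\{\sigma_B,T\}\le R$. Hence $\mathbb P(\sigma_B>t_p)\le\frac18$. By Markov's inequality, for each $i$, the probability that more than half the cubes of $\mathcal B_{i,p}$ are unvisited at time $t_p$ is at most $\frac14$. The cost bound for $f_0$ gives $\mathbb P(\int_0^T|\dot y|^2\dd s>8R)\le\frac14$.

Outside these three events, $y$ has met at least half of each family by time $t_p$. Up to time $\min\{s_p,t_p\}$, its length is at most $\sqrt{8Rs_p}=c_1p^{n-1}$ by the Cauchy--Schwarz inequality. By \eqref{count}, it has then met fewer than half of each family. So it meets new cubes of both families during $(s_p,t_p]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to show that $R\ge c\rho(T)$.

\textit{Step 1. ($k<2n-2$)}
If $t_{p_0}>T$, then $R\ge cT$ and we are done. Otherwise let $p$ be the largest integer with $t_p\le T$, so that $p^k\ge cT/R$. The inequality $s_p<t_p$ gives $p^{2n-2-k}\le CR^2$. Together these yield $T^{2n-2-k}\le CR^{2n-2+k}$, as required.

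\textit{Step 2. ($k\ge2n-2$)}
A passage between $\Omega_1$ and $\Omega_2$ crosses the slab $[\frac49,\frac59]\times\R^{n-1}$, on which $f_0=a$. Since $\frac12|\dot y|^2+a\ge\sqrt{2a}\,|\dot y|$, it costs at least $c_2:=\sqrt{2a}/9$.

Let $\kappa:=k/(2n-2)\ge1$, and fix $C_2\ge p_0$ with $C_2^2\ge64/(ac_1^2)$. Define an increasing sequence by
\[
p_1:=p_0,\qquad p_{i+1}:=\lceil C_2R\,p_i^{\kappa}\rceil .
\]
As $2n-2\ge2$, we have $s_{p_{i+1}}\ge t_{p_i}$. So the intervals $(s_{p_i},t_{p_i}]$ are disjoint.

Let $I:=\lfloor4R/c_2\rfloor+1$. If $t_{p_I}\le T$, then Lemma~\ref{lem:cross} gives $\E\,G(T)\ge Ic_2/4>R$ for $f_0$, which is impossible. Hence $T<t_{p_I}$. From $\log p_{i+1}\le\kappa\log p_i+\log(2C_2R)$ we get $\log p_I\le I\kappa^I\log(2C_2R)$. Therefore
\[
\log T\le CR\,\kappa^{CR}\log R .
\]
For $\kappa=1$ this gives $R\ge c\log T/\log\log T$. For $\kappa>1$ it gives $R\ge c\log\log T$.
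\end{proof}

\section{Conclusion: The convergence}\label{sec:concl}

\subsection{Local strategies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:upper}, the controller satisfies $G(T)\le C\rho(T+T_0)$ for all $T\ge0$. The right-hand side is concave. For $H\ge T_0$, Lemma~\ref{lem:reduction}(i),(iii) give
\begin{equation}\label{final}
\J(y)-u_\lambda(x,t)\le\J(y)-H\fm\le C\rho(H).
\end{equation}
Conversely, every trajectory satisfies $\J(y)-u_\lambda(x,t)\ge e^{-1}G(H)-3\sqrt n$, by Lemma~\ref{lem:reduction}(i),(ii). Apply Theorem~\ref{thm:lower} with $T=H$. Since $\rho(H)\to\infty$, the additive constants are absorbed for $H\ge H_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
(i) This follows from \eqref{final}, since $g>\delta$ outside $K_\delta$.

(ii) Let $\ell_*\ge1$ be the least integer with $4C_1N^{-k\ell_*}\le\delta$. Lower the first level $\ell_J\ge\ell_*$ to $\ell_*$, and stop after phase $J$. Then $z_J\in K_\delta$ by Lemma~\ref{lem:elim}. The elapsed time is at most $C\sum_{j\le J}N^{k\beta\ell_j}\le C\delta^{-\beta}$. The number of evaluations is at most $m\sum_{j\le J}N^{n\ell_j}\le C\delta^{-n/k}$. The distance bound follows from the definition of $\gamma$.

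(iii) By Lemma~\ref{lem:elim} and compactness, the sets $S_j$ shrink to $\{z_*\}$, so $\Delta_j\to0$. During phase $j$ the trajectory stays within $C\Delta_j$ of $z_*$, and hence it converges. Under the growth condition, $\Delta_j\le2(4C_1\delta_{j-1}/a)^{1/q}+r_j$, which is summable. If $k>2n-2$, then \eqref{super} gives $\sum_jG_j<\infty$. By Lemma~\ref{lem:reduction}, this sum can be taken as $\varepsilon$.

For the last assertion, suppose that $y=y^{f_0}$ satisfies $\dist(y(s),\Omega_1\cup\Omega_2)\to0$. After some time $s_0$ it stays within $\frac19$ of one of these two cubes, say $\Omega_1$. Its length on $[0,s_0]$ is finite. By \eqref{count}, for large $p$ there is a cube $B\in\mathcal B_{2,p}$ that it never meets. Then $y^{f_B}=y$ by \eqref{coupling}, and this trajectory stays away from the minimizers of $f_B$.
\end{proof}

\subsection{Optimal trajectories}
The time scale $\delta^{-\beta}$ also bounds the occupation times of the optimal trajectories themselves. For $k>2n-2$, the following consequence of Lemma~\ref{lem:hull} improves, inside $\Omega$, the order $\delta^{-1}$ obtained in \cite{HKK1}.

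\begin{proposition}
Let $f\in\F$, and let $y$ be optimal in Case~2. For $\delta\ge6\sqrt n\,\lambda$, the total time that $y$ spends in $\Omega\setminus K_\delta$ is at most $C\delta^{-\beta}$.
\end{proposition}

\begin{proof}
We may assume $\delta<2$. Put $w:=u_\lambda(\cdot,\infty)-\fm/\lambda\ge0$. Resting at a point shows that $\lambda w\le g$. Concatenating trajectories shows that $w(z)-w(z')$ is at most the cost of any trajectory from $z$ to $z'$.

Take the largest grid side $r$ with $r^k\le\delta$. The set $K_{2\delta}\cap\Omega$ is covered by the components of the sets $A(K_{2\delta}\cap Q,Q)$ with $r_Q=r$, and there are at most $br^{-n}$ of these. Moving at speed $\sqrt\delta$ shows that $w$ oscillates by at most $Cr\sqrt\delta$ on each. Hence $w(K_{2\delta}\cap\Omega)$ has Lebesgue measure at most $C\delta^{1-\beta}$.

By dynamic programming, $\varphi(s):=w(y(s))$ is locally absolutely continuous and
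\[
\varphi'=\lambda\varphi-\tfrac12|\dot y|^2-g(y)\le0\quad\text{a.e.}
\]
In particular $\lambda\varphi\le\lambda w(x)\le\delta/2$, by Lemma~\ref{lem:reduction}(i). On the set $\mathcal I$ of times with $y(s)\in\Omega$ and $\delta<g(y(s))\le2\delta$, we thus have $-\varphi'\ge\delta/2$. Since $\varphi$ is monotone, $\frac\delta2|\mathcal I|\le|\varphi(\mathcal I)|\le C\delta^{1-\beta}$. Apply this to $\delta,2\delta,4\delta,\dots$ and sum.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:standard}}\label{app}

\begin{proof}[Proof of (i)]
By scaling, let $Q=\Omega$. Since $\mathcal P$ is finite-dimensional, $\max_\Omega|DP|\le\Lambda\max_\Omega|P|$ for some $\Lambda$. Every point of $\Omega$ is within $\sqrt n/N$ of $Z$. Hence $\max_\Omega|P|\le\max_Z|P|+(\Lambda\sqrt n/N)\max_\Omega|P|$, and any $N\ge\max\{2,2\Lambda\sqrt n\}$ works.
\end{proof}

\begin{proof}[Proof of (ii)]
This is the classical construction of Fekete points. Choose $P_1,\dots,P_{m'}\in\mathcal P$ whose restrictions form a basis of $\mathcal P|_Z$. Choose $\xi_1,\dots,\xi_{m'}\in Z$ maximizing $|\det(P_i(\xi_l))|$. The maximum is positive by linear independence. Let $L_{\xi_l}(z)$ be the determinant with $\xi_l$ replaced by $z$, divided by the original determinant. Maximality gives $|L_{\xi_l}|\le1$ on $Z$, and Cramer's rule gives the interpolation formula.
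\end{proof}

\begin{proof}[Proof of (iii)]
This is a known uniform bound; see \cite[Chapter~4]{YC}. By Hardt's triviality theorem \cite[Theorem~9.3.2]{BCR}, the parameter space is a finite union of semialgebraic sets $V$ with the following property: there is a semialgebraic homeomorphism $(w,e)\mapsto(w,\Phi(w,e))$ from a product $V\times F$ onto $W\cap(V\times\Omega)$. The set $F$ is compact, so by triangulation \cite[Theorem~9.2.1]{BCR} we may take it to be a finite simplicial complex. This bounds the number of components.

Two points of one component of $F$ are joined by a bounded number of segments $[e,e']$, each lying in a simplex. The continuous curves $\sigma\mapsto\Phi(w,(1-\sigma)e+\sigma e')$ form a semialgebraic family. By cell decomposition, each of their coordinates has a uniformly bounded number of intervals of monotonicity. The coordinates take values in $[0,1]$, so the lengths are uniformly bounded.
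\end{proof}

\end{document}
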